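\documentclass{article}

\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\li}{\mathsf{i}}
\newcommand{\lj}{\mathsf{j}}

\title{The exact region of Blomqvist's beta, Spearman's rho\\ and the symmetrized Blest coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The symmetrized Blest coefficient $\eta$ is a version of Spearman's rho that gives priority to the first places of two rankings.
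Rockel recently found its range at fixed Spearman's rho and, separately, at fixed Blomqvist's beta.
What is its range when both are known?
We compute the exact three-dimensional region of $(\beta,\rho,\eta)$ over all bivariate copulas.
Its upper and lower boundary surfaces have an explicit piecewise rational parametrization, and each of their points belongs to exactly one copula, a symmetric shuffle of min.
The region is strictly smaller than the pairwise regions suggest: at $\beta=-1$, they permit $|\eta-\rho|\approx0.137$, while the sharp bound is $27/1024\approx0.026$.
The solution extends from the median to every threshold on the diagonal, and from $\eta$ to every weight that is a continuous, strictly decreasing function of the rank sum.
For these weights, we also show, without giving formulas, that the extremizers remain unique shuffles of min when Spearman's rho and any finite set of copula values are prescribed.
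The proofs use piecewise convex Kantorovich potentials and a relaxation of the marginals in convex order.
\end{abstract}

\section{Introduction}

A committee that compares the rankings of two referees has several questions in mind.
It wants to know how well the lists agree overall, how many candidates appear on both shortlists, and whether the disagreements concern the strong candidates or the weak ones.
Spearman's rho addresses the first question.
Blomqvist's beta \cite{blomqvist} addresses the second if each shortlist contains half of the candidates.
For the third, Blest \cite{blest} designed a top-weighted rank correlation, which Genest and Plante \cite{genest} made symmetric in the two rankings.

How much freedom do the first two answers leave for the third, and which pairs of rankings use up this freedom?
At the population level, this asks for the exact region of the three coefficients, the set of all triples that come from one dependence structure.
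The pairwise regions do not determine this set, because their boundaries are reached by different copulas.

Let $\CC$ be the set of bivariate copulas, see \cite{nelsen}.
For $(U,V)\sim C\in\CC$, with small values standing for the first places, the coefficients are $\beta(C)=4C(\frac12,\frac12)-1$ and
\begin{equation}\label{eq:coeff}
\begin{aligned}
 \rho(C)&=12\int_0^1\!\!\int_0^1\bigl(C(u,v)-uv\bigr)\de u\de v=1-6\,\E\bigl[(U-V)^2\bigr],\\
 \eta(C)&=12\int_0^1\!\!\int_0^1(2-u-v)\bigl(C(u,v)-uv\bigr)\de u\de v=1-6\,\E\bigl[(U-V)^2(2-U-V)\bigr],
\end{aligned}
\end{equation}
see \cite[Secs.~1 and~2]{rockel}.
We write $\widehat C$ for the copula of $(1-U,1-V)$.
A shuffle of min \cite{mikusinski} is a copula carried by the graph of a measure-preserving bijection with finitely many linear pieces of slope $\pm1$.

Known exact regions include those of Spearman's rho with Kendall's tau \cite{schreyer}, with Spearman's footrule \cite{footrule}, with Gini's gamma \cite{gini} and with Blest's original coefficient \cite{rockelblest}.
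Some triples of classical concordance measures have been treated as well \cite{ferbar,kokol}.
The closest work is that of Rockel \cite{rockel}, whose Theorem~1.1 identifies the $(\rho,\eta)$-region as
\begin{equation}\label{eq:old}
 2\rho-\Psi(\rho)\le\eta\le\Psi(\rho),\qquad \Psi(r)\coloneqq1-2^{-1/3}(1-r)^{4/3}.
\end{equation}
Its upper boundary is attained only by the shuffles $S_s$ that reverse the last fraction $s$ of the ranks.
Theorem~1.2 of the same paper shows that, given $\beta=1-4p$, the coefficient $\eta$ ranges over $[-1+12(\frac12-p)^3,\,1-12p^3]$, as does $\rho$.
We determine the body of which these regions are the projections.
We are not aware of an earlier description of it.

It costs nothing to allow shortlists of any relative length $t\in(0,1)$.
For $0\le p\le\min\{t,1-t\}$, put
\[
 \CC(t,p)\coloneqq\{C\in\CC:C(t,t)=t-p\},\qquad \ell\coloneqq1-t,\quad n\coloneqq\ell-p,\quad q\coloneqq t-p.
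\]
A fraction $q$ of the objects is then on both shortlists, and a fraction $n$ is on neither.
For $t=\frac12$, the constraint reads $\beta=1-4p$.
Given $0\le a\le n$, $0\le b\le e\le p$ and $0\le c\le f\le q$, let
\begin{equation}\label{eq:T}
 T(x)\coloneqq
 \begin{cases}
  \ell+f+b-x,&x\in(0,b),\\
  \ell+f+x,&x\in(b,e),\\
  2e+a-x,&x\in(e,e+a),\\
  p+f+x,&x\in(e+n,\ell),\\
  2\ell+c-x,&x\in(\ell,\ell+c),\\
  x,&x\in(e+a,e+n)\cup(\ell+c,\ell+f)\cup(\ell+f+p,1),
 \end{cases}
\end{equation}
and define $T$ on $(\ell+f,\ell+f+p)$ so that it is an involution, ignoring finitely many points.
For uniform $X$, the copula $C_T$ of $(1-X,1-T(X))$ is a symmetric shuffle of min in $\CC(t,p)$.
By Lemma~\ref{lem:values},
\begin{equation}\label{eq:values}
\begin{aligned}
 \rho(C_T)&=1-12e(\ell+f)^2-12(p-e)(p+f)^2-2a^3-4b^3-2c^3,\\
 \eta(C_T)&=1-12e(\ell+f)^2(\ell+e+f)-12(p-e)(p+f)^2(2\ell+e+f)\\
 &\qquad-2a^3(2e+a)-4b^3(\ell+f+b)-2c^3(2\ell+c).
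\end{aligned}
\end{equation}
With $[x]_u^v\coloneqq\min\{\max\{x,u\},v\}$, set
\begin{equation}\label{eq:bc}
 b(e)\coloneqq\Bigl[\frac{3e-p}{2}+\frac{\ell^2}{4(\ell+p)}\Bigr]_0^e,\qquad
 c(f)\coloneqq\Bigl[\frac{(3\ell+3f+p)^2}{8(\ell+f)}-\frac{3\ell}{2}\Bigr]_0^f.
\end{equation}
The \emph{extremal path} consists of the copulas $C_T$ in the following four stages.
\begin{center}
\begin{tabular}{cll}
 Stage&Moving parameter&Other parameters\\\hline
 I&$a$ from $0$ to $n$&$b=e=c=f=0$\\
 II&$e$ from $0$ to $p$&$a=n$, \ $b=b(e)$, \ $c=f=0$\\
 III&$f$ from $0$ to $q$&$a=n$, \ $b=e=p$, \ $c=c(f)$\\
 IV&$c$ from $c(q)$ to $q$&$a=n$, \ $b=e=p$, \ $f=q$
\end{tabular}
\end{center}

\begin{theorem}[Exact $(\beta,\rho,\eta)$-region]\label{thm:main}
Let $t=\frac12$.
For $p\in[0,\frac12]$ and $r\in J_p\coloneqq[-1+12(\frac12-p)^3,\,1-12p^3]$, exactly one copula $C_{p,r}$ on the extremal path has Spearman's rho $r$.
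With $\Psi_p(r)\coloneqq\eta(C_{p,r})$, given by~\eqref{eq:values},
\begin{multline*}
 \bigl\{(\beta(C),\rho(C),\eta(C)):C\in\CC\bigr\}\\
 =\bigl\{(1-4p,r,y):\ p\in[0,\tfrac12],\ r\in J_p,\ 2r-\Psi_p(r)\le y\le\Psi_p(r)\bigr\}.
\end{multline*}
Among all copulas with $\beta=1-4p$ and $\rho=r$, the only maximizer of $\eta$ is $C_{p,r}$ and the only minimizer is $\widehat C_{p,r}$.
\end{theorem}

The path shows how to lower $\rho$ at the least cost to $\eta$ while keeping the overlap of the shortlists.
First, a block of trailing ranks is reversed.
This block then travels up to the threshold, so that the last objects of each list enter the shortlist of the other.
Next, these objects travel to the top of that shortlist, and finally the reversal of the common shortlist is completed.
For $\beta<1$, the path meets the family $S_s$ only at the junction of Stages II and III.
At every other $r\in J_p$, both bounds in~\eqref{eq:old} are strictly improved, see Remark~\ref{rem:compare}.
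Corollary~\ref{cor:dev} gives the largest value of $|\eta-\rho|$ at each $\beta$.

Neither the median nor the linear weight is essential.
Call $g:[0,2]\to\R$ a \emph{top weight} if it is continuous and strictly increasing, and put
\[
 \eta_g(C)\coloneqq12\int_0^1\!\!\int_0^1g(2-u-v)\bigl(C(u,v)-uv\bigr)\de u\de v.
\]
Then $\check g(s)\coloneqq-g(2-s)$ is also a top weight.
The \emph{$g$-path} is defined by the table above, with $b(\cdot)$ and $c(\cdot)$ replaced by the functions $b_g$ and $c_g$ in~\eqref{eq:bgcg}.
For $g(s)=s$, we recover $\eta$ and~\eqref{eq:bc}.

\begin{theorem}[All thresholds and all top weights]\label{thm:general}
Let $g$ be a top weight, $t\in(0,1)$ and $0\le p\le\min\{t,1-t\}$.
The range of $\rho$ on $\CC(t,p)$ is $[-1+6nq(n+q),\,1-12p^3]$.
For each $r$ in this interval, exactly one copula $C^g_{t,p,r}$ on the $g$-path has Spearman's rho $r$, and
\[
 \bigl\{\eta_g(C):C\in\CC(t,p),\ \rho(C)=r\bigr\}
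 =\Bigl[\eta_g\bigl(\widehat C^{\,\check g}_{1-t,p,r}\bigr),\ \eta_g\bigl(C^g_{t,p,r}\bigr)\Bigr].
\]
Under these constraints, each endpoint is attained only by the copula displayed.
\end{theorem}

The qualitative part of this statement survives any finite amount of pointwise information.

\begin{theorem}[Finitely many prescribed values]\label{thm:finite}
Let $g$ be a top weight, $A\subset[0,1]^2$ a finite set and $C_0\in\CC$.
Among the copulas $C$ with $C=C_0$ on $A$ and $\rho(C)=\rho(C_0)$, exactly one maximizes $\eta_g$ and exactly one minimizes it.
Both are shuffles of min.
\end{theorem}

Following \cite{rockelblest,rockel}, we pass to reflected coordinates and turn the supporting-line problems into transport problems.
The cost is a concave--convex function of the sum of the coordinates.
Without prescribed copula values, such problems go back to Uckelmann \cite{uckelmann}, and the optimizers are the shuffles $S_s$, see \cite[Thm.~3.7]{iaco} and \cite{balaz}.
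Prescribed values are classically handled by pointwise bounds on the copula \cite{nelsen,tankov}, a method for supermodular costs that does not cover ours.
For Theorems~\ref{thm:main} and~\ref{thm:general}, we construct potentials that are convex on each side of the threshold.
This reduces the dual inequality to one dimension, cf.~\cite[Cor.~3.1]{chaudhary} for globally convex potentials.
The resulting majorants resemble the price functions of Dworczak and Martini \cite{dworczak}.
For Theorem~\ref{thm:finite}, we relax the marginals in convex order, in the spirit of \cite{kleiner,mao}, and prove that the optimal value does not change.

Section~\ref{sec:prelim} provides the basic tools.
Theorems~\ref{thm:general}, \ref{thm:main} and~\ref{thm:finite} are proved in Sections~\ref{sec:general}, \ref{sec:main} and~\ref{sec:finite}, in this order, and Section~\ref{sec:open} lists open questions.

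\section{Notation and preliminaries}\label{sec:prelim}

We describe a copula by the coupling $(X,Z)\coloneqq(1-U,1-V)$.
Let $L\coloneqq[0,\ell]$ and $R\coloneqq[\ell,1]$.
Then $C\in\CC(t,p)$ if and only if the rectangles $L\times L$, $L\times R$, $R\times L$ and $R\times R$ receive the masses $n$, $p$, $p$ and $q$.
From $\widehat C(u,v)-uv=C(1-u,1-v)-(1-u)(1-v)$, we get
\begin{equation}\label{eq:survival}
 \rho(\widehat C)=\rho(C),\qquad \eta_g(\widehat C)=-\eta_{\check g}(C),\qquad
 C\in\CC(t,p)\iff\widehat C\in\CC(1-t,p).
\end{equation}

For $h\in C^2([0,2])$, we have $h(X+Z)-h(X)-h(Z)+h(0)=\int_0^X\!\int_0^Zh''(x+z)\de z\de x$.
Taking expectations and using $\Prob(X\ge x,Z\ge z)=C(1-x,1-z)$ shows, for every continuous $g$ and every $\lambda\in\R$, that
\begin{equation}\label{eq:rep}
 \eta_g(C)-\lambda\rho(C)=12\,\E[h(X+Z)]+\mathrm{const}\qquad\text{if }h''=g-\lambda,
\end{equation}
with a constant independent of $C$.

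Until the end of Section~\ref{sec:main}, $g$ is a top weight and $h''=g-\lambda$, so that $h'$ is strictly convex.
We measure the distance of $h$ from its tangent at $\sigma$ by
\begin{gather*}
 D_\sigma(s)\coloneqq h(s)-h(\sigma)-h'(\sigma)(s-\sigma)=\tfrac12(s-\sigma)^2K(\sigma,s),\\
 K(\sigma,s)\coloneqq2\int_0^1(1-\theta)\,h''\bigl((1-\theta)\sigma+\theta s\bigr)\de\theta.
\end{gather*}
The function $K$ is strictly increasing in each argument, and $K(s,s)=h''(s)$.

\begin{lemma}[Tangents]\label{lem:tangent}
Let $0\le\sigma\le s\le2$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $K(\sigma,s)\le0$, then $h'$ decreases on $[0,\sigma]$, and $D_{\sigma'}\le0$ on $[0,s]$ for all $\sigma'\in[0,\sigma]$.
\item On every compact subinterval of $[\sigma,2]$, the function $D_\sigma$ is maximal at an endpoint.
\item If $K(\sigma,s)\ge0$, then $h'$ increases on $[s,2]$, $h'(\sigma)\le h'(s)$, and $D_\sigma(s')\le D_\sigma(s'')$ whenever $s''\in[s,2]$ and $s'\in[\sigma,s'']$.
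\end{enumerate}
\end{lemma}

\begin{proof}
The monotonicity of $K$ gives (a) and the first claim in (c).
The derivative $D_\sigma'$ is strictly convex and vanishes at $\sigma$.
To the right of $\sigma$, it can therefore change sign only from negative to positive, which gives (b).
In (c), we have $D_\sigma(s'')\ge0=D_\sigma(\sigma)$, so $s''$ maximizes $D_\sigma$ on $[\sigma,s'']$ by (b).
For $s''=s$, this also yields $D_\sigma'(s)\ge0$.
\end{proof}

\begin{lemma}[Coefficients of the shuffles]\label{lem:values}
The formulas~\eqref{eq:values} hold, and $\rho$ maps $\CC(t,p)$ onto $[-1+6nq(n+q),\,1-12p^3]$.
The maximum is attained by $C_T$ with all parameters zero, and the minimum by $C_T$ with $a=n$, $b=e=p$ and $c=f=q$.
\end{lemma}

\begin{proof}
Consider a translation by $d$ on an interval of length $k$, on which $x+T(x)$ has mean $s$.
It contributes $kd^2$ to $\E[(X-Z)^2]$ and $skd^2$ to $\E[(X-Z)^2(X+Z)]$.
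Reversing this piece adds $k^3/3$ and $sk^3/3$, respectively.
Summing over~\eqref{eq:T}, where the pieces from $L$ to $R$ count twice, and using~\eqref{eq:coeff} gives~\eqref{eq:values}.

By \cite[Thm.~3.2.3]{nelsen}, every copula with $C(t,t)=q$ satisfies
\[
 \max\{0,u+v-1,q-(t-u)^+-(t-v)^+\}\le C(u,v)\le\min\{u,v,q+(u-t)^++(v-t)^+\}.
\]
These bounds are the two shuffles in the statement.
Their values of $\rho$ follow from~\eqref{eq:values} and $n+q=1-2p$, and mixtures give the intermediate values.
\end{proof}

\section{The exact region at a fixed overlap}\label{sec:general}

Our aim is to find, for each copula on the $g$-path, a multiplier $\lambda$ for which it is the only maximizer of $\eta_g-\lambda\rho$ on $\CC(t,p)$.
The masses of the four rectangles are fixed, so the dual inequality may carry a different additive constant on each of them.
We first state this as a criterion.
We then solve a one-dimensional problem that determines $\lambda$ and the path, and finally check the criterion stage by stage.

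\subsection{An optimality criterion}

For $T$ as in~\eqref{eq:T}, put
\[
 \varphi(x)\coloneqq\int_0^xh'\bigl(u+T(u)\bigr)\de u,\qquad \Delta(x,z)\coloneqq\varphi(x)+\varphi(z)-h(x+z).
\]
A \emph{segment} is the graph of $T$ over one of its nonempty open pieces.
As $T$ is an involution, the gradient of $\Delta$ vanishes on every segment, so $\Delta$ is constant along it.

\begin{lemma}[Optimality and uniqueness]\label{lem:criterion}
Suppose that, for each $Q\in\{L\times L,\,L\times R,\,R\times R\}$, all segments in $Q$ consist of minimizers of $\Delta$ on $Q$.
Then $C_T$ is the only maximizer of $\eta_g-\lambda\rho$ on $\CC(t,p)$.
\end{lemma}

\begin{proof}
By symmetry, the hypothesis also holds on $R\times L$.
Every coupling satisfies $\E[h(X+Z)]=2\int_0^1\varphi-\E[\Delta(X,Z)]$.
Hence $C_T$ is a maximizer by~\eqref{eq:rep}, and every maximizer $(X,Z)$ is concentrated on points that minimize $\Delta$ on their rectangle.
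Almost surely, $X$ and $Z$ avoid the endpoints of the pieces, so the first-order conditions give
\begin{equation}\label{eq:foc}
 h'\bigl(X+T(X)\bigr)=h'(X+Z)=h'\bigl(Z+T(Z)\bigr).
\end{equation}
On the segments, minimality also gives $0\le\partial_x^2\Delta=T'(x)\,h''(x+T(x))$.
Thus $h''(x+T(x))\le0$ on the decreasing pieces, where $\varphi'$ is constant, and $h''(x+T(x))\ge0$ on the increasing pieces, where $\varphi'$ is therefore injective.

Consider the event $\{Z<T(X)\}$.
There, \eqref{eq:foc} and the strict convexity of $h'$ force $h''(X+T(X))>0$, so $X$ lies in an increasing piece.
Except for finitely many values of $X$, the number $\varphi'(Z)=\varphi'(X)$ differs from the values of $\varphi'$ on the decreasing pieces, so $Z$ lies in an increasing piece too.
Since $h'$ is injective on $\{h''\ge0\}$, we obtain $X+T(X)=Z+T(Z)$.
It follows that $d\coloneqq Z-X$ and $d'\coloneqq T(X)-X$ take finitely many values.
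For $d<d'$, the equation $h'(2x+d)=h'(2x+d')$ has at most one solution.
The event is therefore null.
So $Z\ge T(X)$ almost surely, and equality holds because both sides have mean $\frac12$.
\end{proof}

If $\varphi$ is convex on $L$ and on $R$, three observations simplify the hypothesis.
\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
\item On $L\times L$ and on $R\times R$, the minimum of $\Delta$ is attained on the diagonal.
\item Call $(x_0,z_0)\in L\times R$ \emph{balanced} if $\varphi|_L$ at $x_0$ and $\varphi|_R$ at $z_0$ have a common subgradient.
Such a point minimizes $\Delta$ among the points of $L\times R$ with the same sum.
It thus suffices to minimize $\Delta$ along a polygon of balanced points from $(0,\ell)$ to $(\ell,1)$.
\item If $(x_0,z_0)$ lies on a segment in $Q$, then $\Delta(x,z)-\Delta(x_0,z_0)\ge-D_{x_0+z_0}(x+z)$ on $Q$.
\end{enumerate}
All three follow by bounding $\varphi|_L$ and $\varphi|_R$ from below by supporting lines.
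Note that every number $\ge\sup_L\varphi'$ is a subgradient of $\varphi|_L$ at $\ell$, and every number $\le\inf_R\varphi'$ is a subgradient of $\varphi|_R$ at $\ell$.

\subsection{The extremal families}

Fix nonnegative numbers $s_0,k,w,\sigma$, put $\alpha\coloneqq s_0+2k$ and $\omega\coloneqq\alpha+w$, and assume
\begin{equation}\label{eq:data}
 \sigma\le s_0+k,\qquad\sigma<\omega\le2.
\end{equation}
With a primitive $G$ of $g$ and for $j\in[0,k]$, define
\begin{equation}\label{eq:mu}
 \mu(j)\coloneqq2\int_0^1(1-\theta)\,g(s_0+j+\theta j)\de\theta,\qquad
 \lambda_0\coloneqq\frac{\int_0^1G(\alpha+\theta w)\de\theta-G(\sigma)}{\alpha+w/2-\sigma}.
\end{equation}
The denominator is positive by~\eqref{eq:data}, and $\mu$ is continuous and strictly increasing.
So there is a unique $j^*=j^*(s_0,k,w,\sigma)\in[0,k]$ with $\mu(j^*)=[\lambda_0]_{\mu(0)}^{\mu(k)}$.
The $g$-path is specified by the continuous functions
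\begin{equation}\label{eq:bgcg}
 b_g(e)\coloneqq j^*(\ell,\,e,\,n,\,2e+n),\qquad c_g(f)\coloneqq j^*(2\ell,\,f,\,2p,\,\ell+p+f).
\end{equation}
For $e\in[0,p]$ and $f\in[0,q]$, both sets of data satisfy~\eqref{eq:data}.

For $j\in[0,k]$ and $\lambda\in\R$, put $\tau\coloneqq s_0+j$ and
\[
 \psi(s)\coloneqq
 \begin{cases}
  h'(\tau),&s_0<s<\tau+j,\\
  h'(s),&\tau+j<s<\alpha,\\
  h'(\sigma),&\alpha<s<\omega,
 \end{cases}
 \qquad F(s)\coloneqq\int_\tau^s\bigl(\psi(u)-h'(u)\bigr)\de u.
\]
The next lemma makes $h+F$ a convex majorant of $h$.

\begin{lemma}[A convex majorant]\label{lem:majorant}
For every $j\in[j^*,k]$, there is $\lambda\in\R$ such that
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $\psi$ is nondecreasing and $h'(\tau)\le\psi\le h'(\sigma)$;
\item $F\ge0$ on $[s_0,\omega]$, and $F=0$ on $[\tau+j,\alpha]$ if $j<k$;
\item $K(\sigma,\omega)\le0$;
\item if $j=j^*$, then $F(\omega)=0$, $h'(\sigma)\le h'(\omega)$, and $h'$ increases on $[\omega,2]$.
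\end{enumerate}
Moreover, $\sigma=s_0+k$ implies $j^*=k$.
\end{lemma}

\begin{proof}
Let $B\coloneqq h'(\sigma)-\int_0^1h'(\alpha+\theta w)\de\theta$.
By~\eqref{eq:mu},
\[
 K(\tau,\tau+j)=\mu(j)-\lambda,\qquad B=\bigl(\alpha+\tfrac w2-\sigma\bigr)(\lambda-\lambda_0).
\]
We have $F=-D_\tau$ on $[s_0,\tau+j]$, the function $F$ is constant on $[\tau+j,\alpha]$, and $F+D_\sigma$ is constant on $[\alpha,\omega]$.
In particular,
\begin{equation}\label{eq:Fends}
 F(\alpha)=\tfrac12j^2\bigl(\lambda-\mu(j)\bigr),\qquad F(\omega)=F(\alpha)+wB.
\end{equation}

\emph{Case 1: $\lambda_0\le\mu(k)$.}
Take $\lambda=\lambda_0$ if $j=j^*$, and $\lambda=\mu(j)$ otherwise.
Then $\lambda_0\le\lambda\le\mu(j)$, and $\lambda=\mu(j)$ unless $j=0$.
Hence $B\ge0$ and $F(\alpha)=0\le F(\omega)$, with $B=F(\omega)=0$ if $j=j^*$.
By Lemma~\ref{lem:tangent}(c), $h'(\tau)\le h'(\tau+j)$ and $h'$ increases on $[\tau+j,2]$.
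Together with $B\ge0$, this gives $h'(\alpha)\le h'(\sigma)$ and thus (i).
By convexity, $h'\le h'(\sigma)$ on $[\sigma,\alpha]$.
Therefore $D_\sigma(\omega)=D_\sigma(\alpha)-wB\le0$, which is (iii).

\emph{Case 2: $\lambda_0>\mu(k)$.}
Now $j=j^*=k$.
By~\eqref{eq:Fends}, we can choose $\lambda\in[\mu(k),\lambda_0]$ with $F(\omega)=0$, and then $F(\alpha)\ge0\ge B$.
By Lemma~\ref{lem:tangent}(a), $h'$ decreases on $[0,\tau]$.
Since $\sigma\le\tau$, this gives (i) and $D_\sigma(\tau)\le0$.
Hence
\[
 D_\sigma(\omega)\le\int_\tau^\omega\bigl(h'(s)-h'(\sigma)\bigr)\de s\le-F(\omega)=0,
\]
which is (iii).

\emph{The remaining claims.}
If $j>0$, then $\lambda\ge\mu(j)$ in both cases, so $F\ge0$ on $[s_0,\tau+j]$ by Lemma~\ref{lem:tangent}(a).
On $[\alpha,\omega]$, Lemma~\ref{lem:tangent}(b) gives $F\ge\min\{F(\alpha),F(\omega)\}\ge0$.
As $j<k$ occurs only in Case~1, (ii) follows.
If $j=j^*$, then $B\le0$, so some $\zeta\in[\alpha,\omega]$ with $\zeta>\sigma$ satisfies $h'(\zeta)\ge h'(\sigma)$.
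By convexity, $h'$ increases on $[\zeta,2]$, which completes (iv).
Finally, let $\sigma=s_0+k$.
In Case~1, (iii) for $j=j^*$ yields $\mu(k)-\lambda_0=K(\sigma,\alpha)\le0$.
So $j^*=k$ in both cases.
\end{proof}

The last assertion shows that $b_g(p)=p$.
Since also $b_g(0)=c_g(0)=0$, the four stages join to a continuous path between the two shuffles of Lemma~\ref{lem:values}.

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proposition}[Kantorovich potentials]\label{prop:dual}
For every copula $C_T$ on the $g$-path, the hypothesis of Lemma~\ref{lem:criterion} holds for some $\lambda\in\R$.
In Stages II--IV, one can take $\lambda$ from the proof of Lemma~\ref{lem:majorant}.
\end{proposition}

\begin{proof}
A rectangle of mass zero contains no segment and needs no check.
The labels (i)--(iv) refer to Lemma~\ref{lem:majorant}.
We often use that $x\mapsto\Delta(x,x)$ has derivative $2h'(x+T(x))-2h'(2x)$.

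\medskip
\emph{Stage I.}
Choose $\lambda$ with $K(a,2a)=0$.
By Lemma~\ref{lem:tangent}, $D_a\le0$ on $[0,2a]$, $h'(a)\le h'(2a)$, and $h'$ increases on $[2a,2]$.
On the intervals
\[
 (0,a),\quad(a,n),\quad(n,\ell),\quad(\ell,\ell+p),\quad(\ell+p,1),
\]
the sum $x+T(x)$ equals $a$, $2x$, $2x+p$, $2x-p$ and $2x$.
All but the first of these are at least $2a$, so $\varphi$ is convex on $L$ and on $R$.
On the same five intervals, $\Delta(x,x)$ is, in turn, equal to $\mathrm{const}-D_a(2x)$, constant, nondecreasing, nonincreasing and constant.
As $D_a(a)=D_a(2a)=0$, (P1) settles both squares.

In $L\times R$, the polygon through $(0,\ell)$, $(n,\ell)$, $(\ell,\ell+p)$ and $(\ell,1)$ is balanced.
For $x\le a$, Lemma~\ref{lem:tangent}(c) gives
\[
 \Delta(x,\ell)-\Delta(a,\ell)=D_a(a+\ell)-D_a(x+\ell)\ge0.
\]
For $a<x<n$, we have $\partial_x\Delta(x,\ell)=h'(2x)-h'(x+\ell)\le0$.
The second edge is the segment of $T$, and on the third, $\partial_z\Delta(\ell,z)=h'(2z)-h'(\ell+z)\ge0$.
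Now (P2) applies.

\medskip
\emph{Stage II.}
Use Lemma~\ref{lem:majorant} with the first data in~\eqref{eq:bgcg} and $j=b=j^*$.
Then $\tau=\ell+b$, $\sigma=2e+n$ and $\omega=\ell+2e+n$.
We have
\begin{align*}
 \varphi'(x)&=\varphi'(\ell+x)=\psi(\ell+2x)&&\text{on }(0,e),\\
 \varphi'(x)&=h'(\sigma)&&\text{on }(e,e+n),\\
 \varphi'(x)&=\varphi'(x+p)=h'(2x+p)&&\text{on }(e+n,\ell),\\
 \varphi'(x)&=h'(2x)&&\text{on }(\ell+p,1).
\end{align*}
The arguments of $h'$ in the last two lines exceed $\omega$.
By (i) and (iv), $\varphi$ is convex on $L$ and on $R$, and the polygon through
\[
 (0,\ell),\quad(e,\ell+e),\quad(e+n,\ell+e),\quad(\ell,\ell+p),\quad(\ell,1)
\]
is balanced.
On its first two edges, $\Delta(x,z)=F(x+z)+\mathrm{const}$.
On the third, $\Delta$ is constant, and on the fourth, $\partial_z\Delta=h'(2z)-h'(\ell+z)\ge0$.
By (ii) and (iv), the minimum along the polygon is attained at the sum $\tau$, at all sums in $[\ell+2b,\ell+2e]$ if $b<e$, and on the whole third edge.
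Every segment in $L\times R$ contains one of these points, which settles $L\times R$.

The only segment in $L\times L$ has sum $\sigma$.
By (P3), (iii) and Lemma~\ref{lem:tangent}(a), $\Delta(x,x)$ is at least the value on this segment if $2x\le\omega$.
If $2x>\omega$, then $x>e+n$, and $\Delta(x,x)$ has derivative $2h'(2x+p)-2h'(2x)\ge0$.
This settles $L\times L$.

The only segment in $R\times R$ is the diagonal over $(\ell+p,1)$.
On $(\ell+b,\ell+p)$, we have $T'=1$ and $T(z)<z$, and $h''(z+T(z))\ge0$ by convexity of $\varphi$.
So $\Delta(z,z)$ is nonincreasing there.
It remains to treat $z\in[\ell,\ell+b]$ when $b>0$.
Put $s_1\coloneqq\ell+2b$ if $b<e$, and $s_1\coloneqq\omega$ if $b=e$.
Then $\tau<s_1\le2\ell+2b$, and $0=F(s_1)\ge-D_\tau(s_1)$ by (i), (ii) and (iv).
Thus $K(\tau,s_1)\ge0$.
Since $\tau\le2\ell$, Lemma~\ref{lem:tangent}(c) yields
\[
 \Delta(z,z)-\Delta(\ell+b,\ell+b)=D_\tau(2\ell+2b)-D_\tau(2z)\ge0.
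\]

\medskip
\emph{Stages III and IV.}
Use Lemma~\ref{lem:majorant} with the second data in~\eqref{eq:bgcg} and $j=c$.
Then $\sigma=\ell+p+f$ and $\omega=2\sigma$.
Property (iv) is available in Stage III.
It is needed only on $(\sigma,1)$, which is empty in Stage IV.

We have $\varphi'(z)=\psi(2z)$ on $(\ell,\sigma)$ and $\varphi'(z)=h'(2z)$ on $(\sigma,1)$, so $\varphi$ is convex on $R$.
Moreover, $\Delta(z,z)$ equals $F(2z)+\mathrm{const}$ on $[\ell,\sigma]$ and is constant on $[\sigma,1]$.
Hence (ii) and (iv) settle $R\times R$.

On $L$, we have $\varphi'=h'(\sigma)$ on $(0,p)$ and $\varphi'=h'(\ell+p)$ on $(p,\ell)$.
Since $\ell+p\le\sigma$, property (iii) and Lemma~\ref{lem:tangent}(a) show that $\varphi$ is convex on $L$ and that $D_{\ell+p}$ and $D_\sigma$ are nonpositive on $[0,2\sigma]$.
The only segments in $L\times L$ and $L\times R$ have sums $\ell+p$ and $\sigma$, respectively.
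So (P3) settles $L\times L$ and gives the required inequality on $L\times[\ell,\sigma]$.
For $x\in L$ and $z>\sigma$, we have $\sigma\le x+z\le2z$, and $h'(\sigma)\le h'(2z)$ by (iv).
The convexity of $h'$ then gives $\partial_z\Delta(x,z)=h'(2z)-h'(x+z)\ge0$, which finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Upper boundary and uniqueness.}
Lemma~\ref{lem:values} gives the range of $\rho$.
By~\eqref{eq:values}, $\rho$ is continuous along the $g$-path, so every $r$ in this range equals $\rho(C_T)$ for some $C_T$ on the path.
By Proposition~\ref{prop:dual} and Lemma~\ref{lem:criterion}, every other $C\in\CC(t,p)$ with $\rho(C)=r$ satisfies $\eta_g(C)<\eta_g(C_T)$.
In particular, two distinct copulas on the path cannot have the same $\rho$.

\emph{Lower boundary and fibers.}
By~\eqref{eq:survival}, $C$ minimizes $\eta_g$ on $\CC(t,p)\cap\{\rho=r\}$ if and only if $\widehat C$ maximizes $\eta_{\check g}$ on $\CC(1-t,p)\cap\{\rho=r\}$.
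All functionals involved are affine, so mixing the two extremizers produces every intermediate value.
\end{proof}

\section{\texorpdfstring{The exact $(\beta,\rho,\eta)$-region}{The exact (beta,rho,eta)-region}}\label{sec:main}

For the linear weight, the equation defining $j^*$ is linear, and the path can be written down.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $g(s)=s$, formula~\eqref{eq:mu} becomes
\[
 \mu(j)=s_0+\frac{4j}3,\qquad\lambda_0=\frac{\alpha+w/2+\sigma}{2}+\frac{w^2}{24(\alpha+w/2-\sigma)},
\]
so that $j^*=[\frac34(\lambda_0-s_0)]_0^k$.
For the two sets of data in~\eqref{eq:bgcg}, we find
\begin{equation}\label{eq:lambda0}
 \lambda_0=\ell+2e-\frac{2p}{3}+\frac{\ell^2}{3(\ell+p)}
 \qquad\text{and}\qquad
 \lambda_0=\frac{(3\ell+3f+p)^2}{6(\ell+f)}.
\end{equation}
Hence $b_g$ and $c_g$ are the functions in~\eqref{eq:bc}, for every $t$.
Now apply Theorem~\ref{thm:general} with $t=\frac12$.
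By~\eqref{eq:survival}, the map $C\mapsto\widehat C$ preserves $\beta$ and $\rho$ and sends $\eta$ to $2\rho-\eta$, which gives the stated form of the lower boundary.
\end{proof}

The unconditional bound $|\eta-\rho|\le\frac{27}{128}$ of \cite{rockelblest,rockel} can now be resolved by the value of $\beta$.

\begin{corollary}[Deviation from Spearman's rho at fixed Blomqvist's beta]\label{cor:dev}
Fix $\beta\in[-1,1]$, and put $p\coloneqq\frac{1-\beta}4$, $n\coloneqq\frac{1+\beta}4$ and $\kappa\coloneqq\sqrt{2n}$.
The maximum of $|\eta-\rho|$ over all copulas with this value of Blomqvist's beta is
\[
 \delta(\beta)=
 \begin{cases}
  \frac29(1-\kappa^2)(1+\kappa^3)^2+\frac18\kappa^8,&7-4\sqrt3\le\beta\le1,\\[1mm]
  \frac1{128}(3-\beta)^3(1+\beta),&-\frac13\le\beta\le7-4\sqrt3,\\[1mm]
  \max_{0\le e\le p}N(e),&-1\le\beta\le-\frac13,
 \end{cases}
\]
where $N(e)\coloneqq(3e+4e^3)(\frac12-e)-12p^2e(p-e)+2n^3(1-n-2e)$.
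In particular, $\delta(1)=\frac18$, $\delta(0)=\frac{27}{128}$ and $\delta(-1)=\frac{27}{1024}$.
\end{corollary}

\begin{proof}
By the survival symmetry, it suffices to maximize $\eta-\rho$.
We thus look for a copula on the path that is optimal for $\lambda=1$.

\emph{First range.}
Here $\kappa\ge\sqrt3-1$, so $v\coloneqq(1+\kappa)^2/6\ge\frac12$.
Also $1-p-v=(1-\kappa+\kappa^2)/3>0$.
Hence $f\coloneqq v-\frac12$ belongs to Stage III.
Since $3v+p=1+\kappa$, formula~\eqref{eq:lambda0} gives $\lambda_0=1=\mu(0)$, so $\lambda=1$ and $c=0$.
By~\eqref{eq:values},
\[
 \eta-\rho=4p(3v^2+p^2)(1-p-v)+2n^4=\tfrac29(1-\kappa^2)(1+\kappa^3)^2+\tfrac18\kappa^8.
\]

\emph{Second range.}
Here $\sqrt3-\frac32\le p\le\frac13$.
In Stage II, \eqref{eq:lambda0} reads $\lambda_0=\mu(e)+\frac23(e-e_*)$ with $e_*\coloneqq p-1/(4+8p)$.
For $e\ge e_*$, we therefore have $b=e$, and $F(\omega)=0$ in~\eqref{eq:Fends} gives
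\begin{equation}\label{eq:lambdaII}
 \lambda=\frac12+\frac{4e}3+\frac23\cdot\frac{(\frac14-p^2)(e-e_*)}{e^2+\frac14-p^2}.
\end{equation}
At $e=p$, this equals $\frac23+p\le1$.
At the start of Stage III, the multiplier is $\lambda_0=\frac13(\frac32+p)^2\ge1$.
Both multipliers belong to the same copula $S_s$ with $s=\frac12+p$, which is consequently optimal for $\lambda=1$ as well.
It has $\eta-\rho=2s^3(1-s)$.

\emph{Third range.}
Here $\frac13\le p\le\frac12$ and $0<e_*\le\frac38$.
The right-hand side of~\eqref{eq:lambdaII} is at most $1$ at $e=e_*$ and at least $1$ at $e=p$, so it equals $1$ in between.
The maximizer thus has $a=n$, $b=e$ and $c=f=0$.
For every $e\in[0,p]$, these parameters give a feasible copula with $\eta-\rho=N(e)$.
For $\beta=-1$, the polynomial $N(e)=4e^3(\frac12-e)$ is maximal at $e=\frac38$.
\end{proof}

\begin{remark}[Comparison with the pairwise regions]\label{rem:compare}
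\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item We have $\rho(S_s)=1-2s^3$ and $\beta(S_s)=\min\{1,3-4s\}$.
Only the shuffles $S_s$ attain the upper bound in~\eqref{eq:old}.
For $p>0$, it follows that $\Psi_p(r)<\Psi(r)$ for all $r\in J_p$ except $r=1-2(\frac12+p)^3$.
\item The triple with $\beta=-1$, $\rho=-\frac12$ and $\eta=-1-\Psi(-\frac12)\approx-0.637$ satisfies all three pairwise constraints.
Its deviation $|\eta-\rho|$ is more than five times $\delta(-1)$, so no copula attains it.
\item Adding a constant to $g$ does not change $j^*$, and $\check g=g-2$ for $g(s)=s$.
Hence \eqref{eq:values} and~\eqref{eq:bc} describe both boundaries of the $(C(t,t),\rho,\eta)$-region for every $t\in(0,1)$.
\end{enumerate}
\end{remark}

\section{Finitely many prescribed values}\label{sec:finite}

The values of a copula at finitely many points are determined by the masses of the cells of a suitable grid.
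For a general grid, we have no candidate optimizer to verify.
Instead, we enlarge the feasible set so that small displacements of mass become admissible, read off the structure of the maximizers, and then return to couplings.
Let $I_1,\dots,I_N$ be the consecutive open intervals of a finite subdivision of $[0,1]$.

\begin{proposition}[Prescribed cell masses]\label{prop:grid}
Let $m\in[0,2]$, and let $h\in C^1([0,2])$ be strictly concave on $[0,m]$ and strictly convex on $[m,2]$.
Every maximizer of $\E[h(X+Z)]$ among the couplings with given masses $\pi_{ij}$ of the cells $I_i\times I_j$ is a shuffle of min.
\end{proposition}

\begin{proof}
Call a random vector $(\li,\lj,X,Z)$ in $\{1,\dots,N\}^2\times[0,1]^2$ \emph{admissible} if $\Prob(\li=i,\lj=j)=\pi_{ij}$ and
\[
 \E[\phi(X);\li=i]\le\int_{I_i}\phi(x)\de x,\qquad\E[\phi(Z);\lj=j]\le\int_{I_j}\phi(z)\de z
\]
for all $i,j$ and all convex $\phi:\R\to\R$.
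A feasible coupling, labelled by its cells, is admissible.
The condition on $X$ is equivalent to equality for linear $\phi$ together with
\[
 \Theta_i(u)\coloneqq\int_{I_i}(u-x)^+\de x-\E[(u-X)^+;\li=i]\ge0,\qquad u\in\R,
\]
and it implies $\Theta_i=0$ outside $I_i$.
An atom of $X$ on $\{\li=i\}$ produces a concave kink of the nonnegative function $\Theta_i$, so $\Theta_i$ is positive at such an atom.
In particular, $X\in I_\li$ and likewise $Z\in I_\lj$ almost surely.

The admissible laws form a weakly compact set, so one of them maximizes $\E[h(X+Z)]$.
In Steps 1--3, we fix any such maximizer and write $S\coloneqq X+Z$ and $Y\coloneqq h'(S)$.
Null sets are ignored.

\emph{Step 1: atoms of the sum.}
Replacing $(X,Z)$ by its conditional mean on a subevent of $\{\li=i,\lj=j\}$ preserves admissibility.
By strict concavity, $S$ must therefore be constant on $\{\li=i,\lj=j,S\le m\}$.
Now suppose that $\{\li=i,\lj=j,S=s\}$ has positive probability for some $s>m$.
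Replace $(X,Z)$ on this event by its conditional mean $(\bar x,\bar z)$, which leaves $S$ unchanged.
Afterwards $\Theta_i(\bar x)>0$.
Adding an independent symmetric variable with values $\pm\varepsilon$ to $X$ on this event changes $\Theta_i$ by at most $\varepsilon$, and only within distance $\varepsilon$ of $\bar x$.
For small $\varepsilon$, the result is admissible and strictly better, a contradiction.

Thus $S$ has a finite set $\Sigma\subset[0,m]$ of atoms, and $S>m$ unless $S\in\Sigma$.
The atoms of $Y$ are the numbers $h'(\sigma)$ with $\sigma\in\Sigma$, and $\{Y=h'(\sigma)\}=\{S=\sigma\}$.

\emph{Step 2: sorting.}
Put $x_i(y)\coloneqq\inf I_i+\Prob(\li=i,Y\le y)$.
Given the admissible vector, draw $X^*$ uniformly from $[x_\li(Y-),x_\li(Y)]$.
Then $X^*$ is uniform on $I_i$ given $\li=i$.
So $X$ can be replaced by $(1-\varepsilon)X+\varepsilon X^*$, and differentiation at $\varepsilon=0$ yields $\E[Y(X^*-X)]\le0$.
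On the other hand, for $u=x_i(y)$,
\begin{equation}\label{eq:chain}
\begin{aligned}
 \E[u-X;\li=i,Y\le y]&\le\E[(u-X)^+;\li=i]\\
 &\le\E[(u-X^*)^+;\li=i]=\E[u-X^*;\li=i,Y\le y].
\end{aligned}
\end{equation}
The right-continuous functions $\gamma_i(y)\coloneqq\E[X-X^*;\li=i,Y\le y]$ are therefore nonnegative.
By Fubini's theorem, $\sum_i\int_\R\gamma_i(y)\de y=\E[Y(X^*-X)]\le0$.
Hence all $\gamma_i$ vanish, and equality holds in~\eqref{eq:chain}.
On $\{\li=i\}$, this means that $X\le x_i(y)$ if $Y\le y$ and $X\ge x_i(y)$ if $Y>y$.
Letting $y$ run through the rationals, we obtain
\begin{equation}\label{eq:sorted}
 x_\li(Y-)\le X\le x_\li(Y).
\end{equation}
The same holds for $Z$, with $z_j$ and $Z^*$ defined analogously.
In particular,
\begin{equation}\label{eq:high}
 X=X^*=x_\li(Y),\qquad Z=Z^*=z_\lj(Y)\qquad\text{on }\{S>m\}.
\end{equation}

\emph{Step 3: return to couplings.}
Fix $\sigma\in\Sigma$ and $y=h'(\sigma)$.
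On $\{S=\sigma\}$, the laws of $X^*$ and $Z^*$ are Lebesgue measure on
\[
 A_\sigma\coloneqq\bigcup_i[x_i(y-),x_i(y)]\qquad\text{and}\qquad B_\sigma\coloneqq\bigcup_j[z_j(y-),z_j(y)].
\]
We claim that $A_\sigma=\sigma-B_\sigma$ up to a null set.
Consider
\[
 P(u)\coloneqq\E[(u-X)^+;S=\sigma],\quad P_1(u)\coloneqq\int_{A_\sigma}(u-x)^+\de x,\quad P_2(u)\coloneqq\int_{\sigma-B_\sigma}(u-x)^+\de x.
\]
Split each event $\{\li=i\}$ according to $Y<y$, $Y=y$ and $Y>y$.
By Step~2, on each part, $X$ and $X^*$ have the same mean and lie in a common interval, and these intervals have disjoint interiors.
A part can contribute to $\E[(u-X^*)^+-(u-X)^+]\ge0$ only if $u$ is interior to its interval.
Hence $P\le P_1$, with equality outside $A_\sigma$.
The same argument for $Z$ and the convex function $z\mapsto(u-\sigma+z)^+$ gives $P\le P_2$, with equality outside $\sigma-B_\sigma$.

The function $P_1-P_2$ is continuously differentiable with compact support, and its second derivative is $\mathbf 1_{A_\sigma}-\mathbf 1_{\sigma-B_\sigma}$ off a finite set.
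Wherever $P_1>P_2$, we have $P_1>P$ and thus $u\in A_\sigma$.
On a component of $\{P_1>P_2\}$, the difference would therefore be convex, positive and zero at both ends, which is impossible.
By symmetry, $P_1=P_2$, and the claim follows.

Put $\widetilde Z\coloneqq S-X^*$.
By the claim and~\eqref{eq:high}, $\widetilde Z$ has the same law as $Z^*$ on each of the events $\{S=\sigma\}$ and $\{S>m\}$.
So $(X^*,\widetilde Z)$ is a coupling of two uniform variables with sum $S$.
On $\{S>m\}$, it lies in the cell $(\li,\lj)$.
On $\{S=\sigma\}$, its pair of cell indices and the pair $(\li,\lj)$ are both countermonotone and have the same marginals, so they have the same law.
The cell masses are thus $\pi_{ij}$.
Consequently, the maximum over feasible couplings equals the maximum over admissible vectors.

\emph{Step 4: finitely many pieces.}
Now let $(X,Z)$ be a maximizing coupling.
By Step~3, it is a maximizer among admissible vectors, so Steps 1 and 2 apply to it.
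By~\eqref{eq:sorted}, $\{S=\sigma\}\subseteq\{X\in A_\sigma\}$, and the two events have the same probability.
Thus $Z=\sigma-X$ on finitely many intervals of $X$ that together account for $\{S\le m\}$.

Delete from $(m,2)$ the finitely many points at which $h'$ takes a value in $h'(\Sigma)$, and let $H$ be one of the remaining intervals.
On $H$, the function $x_i\circ h'$ is continuous and, up to a constant, equals $s\mapsto\Prob(\li=i,S\in H,S\le s)$.
By~\eqref{eq:high}, the event $\{\li=i,S\in H\}$ therefore has the form $\{X\in I\}$ for an interval $I$, and on it $S=\chi(X)$ with $\chi$ nondecreasing.
Again by~\eqref{eq:high}, at almost every $x\in I$, the value $\chi(x)-x$ agrees with one of the $N$ nondecreasing functions $z_j\circ h'\circ\chi$.
Two almost everywhere differentiable functions have the same derivative at almost every point where they agree, so $\chi'\ge1$ almost everywhere.
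The increments of a nondecreasing function dominate the integrals of its derivative.
Hence $\chi(x)-x$ is nondecreasing on $I$.

It follows that $\{\li=i,\lj=j,S\in H\}=\{X\in I'\}$ for an interval $I'$.
By symmetry, this event also equals $\{Z\in I''\}$ for an interval $I''$.
A nondecreasing measure-preserving map from $I'$ to $I''$ is a translation.
There are finitely many triples $(i,j,H)$, so the coupling is a shuffle of min.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
The copulas that agree with $C_0$ on $A$ form a compact convex set $\CC'$.
The set $\mathcal M$ of maximizers of $\eta_g$ on $\CC'\cap\{\rho=\rho(C_0)\}$ is therefore nonempty and convex.
Its common value of $(\rho,\eta_g)$ is a boundary point of the convex set $\{(\rho(C),y):C\in\CC',\ y\le\eta_g(C)\}$.
A supporting line at this point gives $(\vartheta,\lambda)\ne(0,0)$ with $\vartheta\ge0$ such that every element of $\mathcal M$ maximizes $\vartheta\eta_g-\lambda\rho$ on $\CC'$.

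Let $h''=\vartheta g-\lambda$.
This function is strictly increasing or a nonzero constant, so $h$ satisfies the assumptions of Proposition~\ref{prop:grid}.
Choose a subdivision containing $1-u$ and $1-v$ for all $(u,v)\in A$.
By~\eqref{eq:rep}, every element of $\mathcal M$ maximizes $\E[h(X+Z)]$ given its own cell masses, and so it is a shuffle of min.
The average of two distinct shuffles is not carried by the graph of a function.
Since $\mathcal M$ is convex, it has only one element.
The claim for the minimum follows by passing to $\widehat C_0$, $\check g$ and the reflected points, using~\eqref{eq:survival}.
\end{proof}

\section{Open problems}\label{sec:open}

Theorem~\ref{thm:finite} does not locate the pieces of the extremal shuffle.
The first cases not covered by Theorem~\ref{thm:general} are one prescribed value off the diagonal, which corresponds to shortlists of different lengths, and two prescribed values on the diagonal.

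Our arguments need a cost that depends only on the rank sum.
They do not apply directly to the joint region of $\beta$ and $\rho$ with Blest's original, asymmetric coefficient.
We have also not addressed the third main result of \cite{rockel}, the region of $\eta$ with Chatterjee's rank correlation $\xi$.
The $(\xi,\rho,\eta)$-region would be the counterpart of Theorem~\ref{thm:main} for that result.

\begin{thebibliography}{99}

\bibitem{footrule}
J.~Ansari and M.~Rockel.
The exact Spearman rho-footrule region via optimal transport with applications to finite rankings, mixability, and Chatterjee's rank correlation.
arXiv:2608.20176, 2026.

\bibitem{gini}
J.~Ansari, M.~Rockel and S.~Steinma{\ss}l.
The exact region determined by Spearman's rho and Gini's gamma.
arXiv:2609.19890, 2026.

\bibitem{balaz}
V.~Bal\'a\v{z}, M.~R. Iac\`o, O.~Strauch, S.~Thonhauser and R.~F. Tichy.
An extremal problem in uniform distribution theory.
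arXiv:1503.03980, 2015.

\bibitem{blest}
D.~C. Blest.
Rank correlation---an alternative measure.
\emph{Aust. N. Z. J. Stat.} 42:101--111, 2000.

\bibitem{blomqvist}
N.~Blomqvist.
On a measure of dependence between two random variables.
\emph{Ann. Math. Statist.} 21:593--600, 1950.

\bibitem{chaudhary}
P.~Chaudhary and K.~Khandelwal.
Sums of two dependent uniform random variables: a characterization by joint tail bounds.
arXiv:2610.24197, 2026.

\bibitem{dworczak}
P.~Dworczak and G.~Martini.
The simple economics of optimal persuasion.
\emph{J. Polit. Econ.} 127:1993--2048, 2019.

\bibitem{ferbar}
L.~Ferbar Tratar, D.~Kokol Bukov\v{s}ek, B.~Moj\v{s}kerc, J.~I. Orenday Lares, M.~Rockel and N.~Stopar.
The exact region determined by Blomqvist's beta, Spearman's footrule and Kendall's tau.
arXiv:2607.12841, 2026.

\bibitem{genest}
C.~Genest and J.-F. Plante.
On Blest's measure of rank correlation.
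\emph{Canad. J. Statist.} 31:35--52, 2003.

\bibitem{iaco}
M.~R. Iac\`o, S.~Thonhauser and R.~F. Tichy.
Distribution functions, extremal limits and optimal transport.
arXiv:1502.06839, 2015.

\bibitem{kleiner}
A.~Kleiner, B.~Moldovanu and P.~Strack.
Extreme points and majorization: economic applications.
\emph{Econometrica} 89:1557--1593, 2021.

\bibitem{kokol}
D.~Kokol Bukov\v{s}ek, P.~Lazi\'c, B.~Moj\v{s}kerc and N.~Stopar.
The exact region determined by Spearman's footrule, Gini's gamma and Kendall's tau.
arXiv:2601.07993, 2026.

\bibitem{mao}
T.~Mao, B.~Wang and R.~Wang.
Sums of standard uniform random variables.
arXiv:1811.11981, 2018.

\bibitem{mikusinski}
P.~Mikusi\'nski, H.~Sherwood and M.~D. Taylor.
Shuffles of Min.
\emph{Stochastica} 13:61--74, 1992.

\bibitem{nelsen}
R.~B. Nelsen.
\emph{An Introduction to Copulas}.
Second edition, Springer, 2006.

\bibitem{rockelblest}
M.~Rockel.
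Rank weighting and asymmetry in Blest's rank correlation: two exact regions.
arXiv:2609.27634, 2026.

\bibitem{rockel}
M.~Rockel.
Exact regions for the symmetrized Blest coefficient.
arXiv:2611.08026, 2026.

\bibitem{schreyer}
M.~Schreyer, R.~Paulin and W.~Trutschnig.
On the exact region determined by Kendall's $\tau$ and Spearman's $\rho$.
\emph{J. R. Stat. Soc. Ser. B} 79:613--633, 2017.

\bibitem{tankov}
P.~Tankov.
Improved Fr\'echet bounds and model-free pricing of multi-asset options.
\emph{J. Appl. Probab.} 48:389--403, 2011.

\bibitem{uckelmann}
L.~Uckelmann.
Optimal couplings between one-dimensional distributions.
In \emph{Distributions with Given Marginals and Moment Problems}, pages 275--281. Kluwer, 1997.

\end{thebibliography}

\end{document}
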